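\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Xb}{\bar X}
\newcommand{\thetahat}{\widehat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\val}{val}

\title{Can relaxation hierarchies beat the slow rate?\\ Lower bounds for Lasserre and semidefinite estimators\\ in sparse linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear regression with an arbitrary design, best subset selection has prediction error of order $k\log d/n$, while the Lasso is only guaranteed an error of order $1/\sqrt n$. Zhang, Wainwright and Jordan conjectured that no fixed level of the Lasserre or Sherali--Adams hierarchy for best subset selection attains the faster rate. We prove this conjecture and determine the exponent. For every level $t$, there is a design with sparsity $k=O_\varepsilon(t)$ on which best subset selection has error $O(n^{-1+\varepsilon})$, whereas the solution of the level-$t$ relaxation has error at least $n^{-1/2-\varepsilon}$. This holds with any coordinate-separable penalty, even if an oracle picks its weight. The hierarchy therefore needs a level linear in $k$, at which point it is comparable in size to exhaustive search. For polynomially growing sparsity, we prove the same lower bound for every estimator defined by a semidefinite program of polynomial size, however the program depends on the design. Both results are unconditional and allow dense estimates.
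\end{abstract}

\section{Introduction}

When a statistically optimal estimator is too expensive to compute, a standard remedy is to replace it by a convex relaxation. If the relaxation is too weak, it can be tightened by moving up a hierarchy of linear or semidefinite programs. This paper studies how much statistical accuracy such tightening can buy in sparse prediction.

We observe a fixed design $X\in\R^{n\times d}$ and a response
\[
y=X\theta^*+w,\qquad w\sim N(0,\sigma^2I_n).
\]
The columns are normalized so that $\|X_j\|_2\le\sqrt n$. The unknown vector lies in $\Ball_0(k)\cap\Ball_1(R)$, meaning that it has at most $k$ nonzero entries and $\ell_1$-norm at most $R$. An estimate $\thetahat$, which may be dense, is judged by its prediction error $\frac1n\|X(\thetahat-\theta^*)\|_2^2$. Up to constants, best subset selection and the Lasso achieve
\begin{equation}\label{eq:rates}
\frac{\sigma^2k\log d}{n}\quad\text{(the fast rate)}\qquad\text{and}\qquad
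\sigma R\sqrt{\frac{\log d}{n}}\quad\text{(the slow rate)}
\end{equation}
respectively, on every such design \cite{BTW,RWY}.

Zhang, Wainwright and Jordan \cite{ZWJ15} showed that least squares with a coordinate-separable penalty can have local minima that attain only the slow rate. Their design consists of $2\times2$ blocks, so it says little about methods that handle several coordinates jointly. They therefore turned to the Lasserre \cite{Lasserre} and Sherali--Adams \cite{SA} hierarchies, applied to a Boolean reformulation of best subset selection \cite{PWE}, and conjectured that no fixed level attains the fast rate \cite[Section 5]{ZWJ15}. Before stating our answer, we review two related lines of work.

\subsection{Lower bounds for sparse prediction}

Unconditional lower bounds are known for the Lasso \cite{FS,DHL}, for separable penalties \cite{ZWJ15}, and for preconditioned forms of the Lasso \cite{KKMR21}. If $\mathbf{NP}\not\subset\mathbf{P/poly}$, then no polynomial-time estimator with $k$-sparse output attains the fast rate \cite{ZWJ14}. The solution of a convex relaxation is usually dense, so that result does not apply to it.

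For dense estimators, Buhai, Ding and Tiegel \cite{BDT} and Kelner et al.\ \cite{KKMR24} give evidence that about $k^2$ samples are needed, assuming that a form of sparse PCA is hard. These bounds are conditional, and the gap they give is at most polynomial in $k$. Their hardness comes from structure hidden in the design, so they do not address a program that has been tailored to $X$ by unlimited preprocessing. Kelner et al.\ \cite{KKMR23} raise the question of what such preprocessing can achieve.

\subsection{Lower bounds for semidefinite formulations}

Lee, Raghavendra and Steurer \cite{LRS} proved superpolynomial lower bounds on the size of semidefinite relaxations of combinatorial problems. Brown-Cohen and Raghavendra \cite{BCR} treated linear programs on random instances, using the pseudo-calibration method of Barak et al.\ \cite{BHKKMP}. Exponential lower bounds for semidefinite formulations have appeared recently \cite{OpenAI,KL,BI}, the last of these by way of bounded independence.

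Our main tool, Proposition~\ref{prop:pos}, belongs to this family, and we do not claim the general principle that bounded independence defeats small semidefinite programs. We need a version that remains useful when the program is much larger than the set of possible signals, and we prove one from scratch. Two further ingredients are needed. The hard signals must be sparse combinations of the columns of one fixed design. Also, a statement about the optimal \emph{value} of a program must be converted into one about the error of its optimal \emph{solution}.

\subsection{Main results of this paper}

Take $\sigma=R=1$ and fix $\varepsilon>0$.

Theorem~\ref{thm:lasserre} concerns the hierarchies. For every level $t$ and every sparsity $k\ge C_\varepsilon t$, it gives a design on which the fast rate is $O(n^{-1+\varepsilon})$, but the level-$t$ relaxation has error at least $n^{-1/2-\varepsilon}$. Any coordinate-separable penalty may be added to the least-squares cost. The theorem thus proves the conjecture, with constant sparsity and with essentially the whole gap between the two rates in \eqref{eq:rates}.

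Theorem~\ref{thm:sdp} removes the dependence on a particular reformulation. It gives a design with $d=n^{O(1)}$ and $k\le n^{0.35}$ on which every semidefinite estimator of size at most $n^{c\log\log n}$ has error at least $n^{-1/2-\varepsilon}$.

Section~\ref{sec:background} defines the estimators, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:proofs} contains their proofs, apart from three technical steps that are placed in the appendices. Section~\ref{sec:discussion} describes what remains open.

\section{Background and problem set-up}\label{sec:background}

The conjecture does not specify how an estimate is to be extracted from a relaxation. Throughout, the estimate is the $\theta$-component of an optimal solution, as it is for the Lasso.

\subsection{Hierarchies for penalized best subset selection}

Following \cite{ZWJ15}, call $\rho(\theta)=\sum_j\rho_j(\theta_j)$ a \emph{coordinate-separable penalty} if each $\rho_j:\R\to\R$ is even, vanishes at zero, and is nondecreasing on $[0,\infty)$. The problem to be relaxed is the minimization of
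\[
L(\theta;\lambda)=\tfrac1n\|y-X\theta\|_2^2+\lambda\rho(\theta)
\qquad\text{over }\Ball_0(k)\cap\Ball_1(R).
\]
Let $\mathcal J_t$ be the span of all real functions on this set that depend on at most $t$ coordinates. A \emph{level-$t$ pseudo-expectation} is a linear functional $\pE$ on $\mathcal J_{2t}$ such that $\pE[1]=1$ and
\[
\pE[f^2]\ge0,\qquad \pE[(k-\|\theta\|_0)g^2]\ge0,\qquad \pE[(R-\|\theta\|_1)g^2]\ge0
\]
for all $f\in\mathcal J_t$ and $g\in\mathcal J_{t-1}$. This is a strong form of the Lasserre hierarchy, since $f$ and $g$ need not be polynomials.

To cover the usual variants at once, we allow any relaxation lying between this one and a very weak one. For $t\ge2$, a \emph{level-$t$ relaxation} is a set $\mathcal P$ of assignments of values to $\pE[\theta_i]$, $\pE[\theta_i\theta_j]$ and $\pE[\rho_j(\theta_j)]$, extended linearly with $\pE[1]=1$. We require that $\mathcal P$ contain the assignment given by every level-$t$ pseudo-expectation, and that each member of $\mathcal P$ satisfy:
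\begin{itemize}
\item[(a)] $\pE[(X\theta)_i^2]\ge0$ for every row $i$;
\item[(b)] $\pE[f(\theta_j)]\ge0$ whenever $f\ge0$ on $\R$ and $f$ is a polynomial of degree at most two plus a nonnegative multiple of $\rho_j$;
\item[(c)] $\sum_{i,j}|\pE[\theta_i\theta_j]|\le k\,\pE\|\theta\|_2^2$ and $\|\pE\theta\|_1^2\le k\,\pE\|\theta\|_2^2$.
\end{itemize}
The estimates produced by the relaxation, allowing a small optimization error, form the set
\[
\widehat\Theta_\lambda=\Big\{\pE[\theta]\;:\;\pE\in\mathcal P,\ \ \pE[L(\theta;\lambda)]\le\inf_{\pE'\in\mathcal P}\pE'[L(\theta;\lambda)]+\frac{\sigma^2}{n}\Big\}.
\]

\paragraph{Lasserre relaxations.} Introduce variables $u_j$ with $u_j^2=u_j$, $u_j\theta_j=\theta_j$ and $\sum_ju_j\le k$, and use a ridge penalty as in \cite{PWE}. The moment relaxation of degree $2t$ in $(\theta,u)$ is a level-$t$ relaxation. Indeed, a level-$t$ pseudo-expectation gives a feasible point on setting $u_j=\mathbf 1\{\theta_j\ne0\}$. Conditions (a) and (b) are immediate. Condition (c) follows by summing $\pE(\theta_iu_j\pm\theta_ju_i)^2\ge0$ and $\pE(\theta_j\pm su_j)^2\ge0$, with suitable signs and $s>0$, and using the constraint on $\sum_ju_j$. Auxiliary variables for the products $\theta_i\theta_j$ change the level by a constant factor.

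\paragraph{Sherali--Adams relaxations.} Here $\pE$ is required to be nonnegative on nonnegative functions of $t$ coordinates, and on products of $k-\|\theta\|_0$ with nonnegative functions of $t-1$ coordinates. Together with the linear inequalities (a), this is a level-$t$ relaxation for the same reasons.

\subsection{Semidefinite estimators}

A \emph{semidefinite estimator of size $S$} is specified by an affine space $\mathcal L$ of symmetric $S\times S$ matrices and affine maps $\theta(Z)\in\R^d$ and $c(Z)\in\R$. It returns $\theta(\widehat Z)$, where $\widehat Z$ solves
\begin{equation}\label{eq:sdp}
\min\Big\{c(Z)-\tfrac2n\ip{y}{X\theta(Z)}\;:\;Z\in\mathcal L,\ Z\succeq0\Big\}
\end{equation}
to within $\sigma^2/n$. The triple $(\mathcal L,\theta,c)$ may depend on $(X,k,R,\sigma)$ in any way, and need not be efficiently computable. It may not depend on $y$.

This class contains least squares with any convex penalty whose epigraph has a semidefinite representation, such as the weighted, group and preconditioned Lasso. It also contains level $t$ of either hierarchy for any polynomial reformulation whose constraints do not involve $y$. If the reformulation has $v$ variables and constraints, the size is $v^{O(t)}$. Such relaxations need not be convex-penalized least squares, because they relax the term $\|X\theta\|_2^2$ jointly with the sparsity constraint.

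\section{Main results}\label{sec:main}

Both theorems are stated in terms of
\[
M=\min\Big\{n,\frac{R\sqrt n}{\sigma}\Big\},\qquad\text{so that}\qquad
\frac{\sigma^2M}{n}=\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}.
\]
On every design, the better of ordinary least squares and the Lasso has error at most of order $\sigma^2M\sqrt{\log d}/n$.

\subsection{A lower bound for the hierarchies}

\begin{theorem}\label{thm:lasserre}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $t\ge2$ and $k\ge C_\varepsilon t$, and suppose that $M$ is sufficiently large in terms of $(k,\varepsilon)$. Then there is a column-normalized design $X\in\R^{n\times d}$ with $\log d\le M^\varepsilon$ such that, for every coordinate-separable penalty, there is a vector $\theta^*\in\Ball_0(k)\cap\Ball_1(R)$ for which, with probability at least $0.99$, every level-$t$ relaxation satisfies
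\[
\inf_{\lambda\ge0}\ \inf_{\thetahat\in\widehat\Theta_\lambda}\ \frac1n\|X(\thetahat-\theta^*)\|_2^2\ \ge\ M^{-\varepsilon}\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}.
\]
\end{theorem}

The infimum over $\lambda$ is inside the event, so the weight may be chosen with knowledge of $y$ and $\theta^*$. The penalty may be nonconvex and may depend on the design. On this design the fast rate is at most $\sigma^2kM^\varepsilon/n$, whereas the lower bound is $\sigma^2M^{1-\varepsilon}/n$. Since $\varepsilon$ is arbitrary, no fixed level achieves an error of $\sigma^2\,\mathrm{poly}(k,\log d)/n$.

The linear relation between $k$ and $t$ is the best possible. Every function on $\Ball_0(k)\cap\Ball_1(R)$ belongs to $\mathcal J_k$, so a level-$k$ pseudo-expectation is nonnegative on all nonnegative functions, and the usual analysis of best subset selection applies to it.

\subsection{A lower bound for all small semidefinite programs}

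Theorem~\ref{thm:lasserre} leaves room for a different program, built specially for the given design. At larger sparsity, the next result excludes this possibility as well.

\begin{theorem}\label{thm:sdp}
For every $\varepsilon\in(0,1)$ there are constants $c,C>0$ with the following property. If $M\ge C$, $k\ge M^{\log2}$ and $d\ge M^C$, then there are a column-normalized design $X\in\R^{n\times d}$ and a distribution for $\theta^*$ on $\Ball_0(k)\cap\Ball_1(R)$ such that every semidefinite estimator of size at most $M^{c\log\log M}$ satisfies
\[
\Prob\Big[\frac1n\|X(\thetahat-\theta^*)\|_2^2\le M^{-\varepsilon}\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}\Big]\le M^{-c\log\log M}.
\]
\end{theorem}

Here $\log2\approx0.693$. For $\sigma=R=1$ we have $M=\sqrt n$, and may take $k=\lceil n^{0.347}\rceil$ and $d$ polynomial in $n$. The fast rate is then $O(n^{-0.65})$, while every semidefinite estimator of polynomial size has error at least $n^{-1/2-\varepsilon}$. By a union bound, the conclusion persists if an oracle selects the best among polynomially many programs, for instance along a grid of tuning parameters.

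\section{Proofs}\label{sec:proofs}

For $x\in\{\pm1\}^N$ and $\alpha\subseteq[N]$, write $x^\alpha=\prod_{i\in\alpha}x_i$. The symbol $\xi$ always denotes a uniformly random element of $\{\pm1\}^N$.

In both proofs we work in normalized units. We construct a matrix $\Xb$ with at most $n$ rows and column norms at most $\Gamma$, use noise of unit variance, and consider vectors with $\|\theta\|_1\le M/\Gamma$. To return to the original units, append zero rows, multiply the design by $\sqrt n/\Gamma$, and multiply $\theta$ by $\sigma\Gamma/\sqrt n$. The resulting vectors lie in $\Ball_1(R)$, and both classes of estimators are preserved. The optimization tolerance in normalized units is at most $1$. It therefore suffices to bound $\|\Xb(\thetahat-\theta^*)\|_2^2$ from below by $M^{1-\varepsilon}$.

\subsection{Positivity of truncated moments}

Suppose that a random feasible point $Z$ of a semidefinite program is aligned with a random sign vector $x$. The next result produces a nearly feasible point aligned with a typical $\xi$. Formula \eqref{eq:calib} is a damped version of pseudo-calibration \cite{BHKKMP}.

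\begin{proposition}\label{prop:pos}
Let $x\in\{\pm1\}^N$ and the $S\times S$ matrix $Z\succeq0$ be jointly distributed, with finitely many values. Suppose that for some fixed $Z_0\succeq0$,
\begin{equation}\label{eq:frame}
\E[v(x)^TZv(x)]\le K\sum_\alpha v_\alpha^TZ_0v_\alpha
\qquad\text{for all }v(x)=\sum_{|\alpha|\le2J}v_\alpha x^\alpha,\quad v_\alpha\in\R^S.
\end{equation}
Let $p\ge\max\{3,\log N,\log S\}$, $0<r\le1/100$ and $0\le\gamma\le c_0r/\sqrt p$, where $c_0>0$ is a universal constant. Then there is a function $\delta(\xi)\ge0$ with $(\E\,\delta^p)^{1/p}\le K(17r)^J$ such that
\begin{equation}\label{eq:calib}
\widetilde Z(\xi):=\sum_{|\alpha|\le2J}\gamma^{|\alpha|}\xi^\alpha\,\E[x^\alpha Z]\ \succeq\ -\delta(\xi)Z_0 .
\end{equation}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:pos}. The size $S$ enters only through $p\ge\log S$, and this is essential for Theorem~\ref{thm:lasserre}.

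To verify \eqref{eq:frame}, we use the following observation. If $\sum_{|\alpha|\le4J}(\E x^\alpha)^2\le16$, then every real polynomial $v(x)=\sum_{|\alpha|\le 2J}v_\alpha x^\alpha$ satisfies
\begin{equation}\label{eq:bonami}
\E[v(x)^2]\le4\big(\E[v(\xi)^4]\big)^{1/2}\le4\cdot9^J\sum_\alpha v_\alpha^2 .
\end{equation}
The first step applies the Cauchy--Schwarz inequality to the Fourier expansion of $v^2$. The second is Bonami's inequality $\E v(\xi)^4\le9^{\deg v}(\E v(\xi)^2)^2$ \cite[Chapter 9]{OD}.

\subsection{Proof of Theorem~\ref{thm:lasserre}}

We split a sign vector $x$ into a sum of $k_0$ columns, any $t$ of which reveal very little about $x$. The construction uses Shamir's secret sharing \cite{Shamir} over the integers, together with the standard fact that products of shares are shares of the product \cite{BGW}. We then show that a small penalty lets the relaxation fit the noise, while a large penalty makes it miss the signal. This last dichotomy follows \cite{ZWJ15}.

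Set
\[
h=\lceil20/\varepsilon\rceil,\qquad J=2h+4,\qquad D=4Jh(h+1),\qquad k_0=tD+1,
\]
and $C_\varepsilon=D+1$, so that $k_0\le k$. Choose a prime $q$ with $\frac12M^{1/(h+1)}\le q\le M^{1/(h+1)}$, and put
\[
N=q^h,\qquad\gamma=q^{-3},\qquad b=q^{-4}.
\]
In this subsection, constants $C$ depend only on $(k,\varepsilon)$, and $q$ is large.

\subsubsection{Construction of the design}

\paragraph{The sign vector.} Index $N$ rows by the polynomials $a$ of degree less than $h$ over $\mathbb F_q$. As in \cite{NW}, let
\[
I_a=\{(i,a(i)):i\in[D]\}\subset[D]\times\mathbb F_q .
\]
Two distinct sets $I_a$ share fewer than $h$ elements. Draw independent uniform signs $z_c$ for $c\in[D]\times\mathbb F_q$, and put $x_a=\prod_{c\in I_a}z_c$. If $|\alpha|\le4J$, then each $I_a$ with $a\in\alpha$ has at least $D-4Jh=4Jh^2$ elements that belong to none of the others. Consequently,
\begin{equation}\label{eq:expand}
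x^\alpha\text{ is a product of at least }4Jh^2|\alpha|\text{ distinct signs }z_c .
\end{equation}
In particular, $\E x^\alpha=0$ for $1\le|\alpha|\le4J$.

\paragraph{The shares.} For each $c$, define
\[
f_c(\tau)=k_0!\,z_c+\sum_{i=1}^t\zeta_{c,i}\tau^i ,
\]
where the $\zeta_{c,i}$ are independent integers with $\Prob[\zeta_{c,i}=m]\propto e^{-|m|/T}$. The scale $T$ is chosen below. The $\tau$-th \emph{share} is the vector $f(\tau)=(f_c(\tau))_c$, for $\tau\in[k_0]$.

Let $U\subseteq[k_0]$ with $|U|\le t$. The polynomial $2k_0!\prod_{s\in U}(1-\tau/s)$ has integer coefficients and vanishes on $U$. Adding it to $f_c$ is a bijection from outcomes with $z_c=-1$ to outcomes with $z_c=1$. This bijection preserves the shares indexed by $U$, and changes probabilities by a factor between $e^{-C_1/T}$ and $e^{C_1/T}$, for a constant $C_1\ge1$. Given these shares, the signs $z_c$ are therefore independent, with means at most $C_1/T$ in absolute value.

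Take $T=C_1(2N)^{1/(8Jh^2)}$. Then \eqref{eq:expand} gives, for all values of the shares,
\begin{equation}\label{eq:privacy}
\sum_{|\alpha|\le4J}\Big(\E\big[x^\alpha\mid f(\tau),\tau\in U\big]\Big)^2\le\sum_{i\ge0}\Big(N(C_1/T)^{8Jh^2}\Big)^i=2 .
\end{equation}

\paragraph{The columns.} Call $f$ \emph{good} if $|\zeta_{c,i}|\le T\log^2q$ for all $c$ and $i$. The probability that $f$ is not good is at most $Cqe^{-\log^2q}$, which decays faster than any power of $q$.

The design has one column for every pair $j=(\tau,v)$ such that $v=f(\tau)$ for some good $f$. Each entry of such a $v$ is an integer of absolute value at most $CT\log^2q$. Hence $\log d\le Cq\log q\le M^\varepsilon$.

Let $\omega_1,\dots,\omega_{k_0}$ be the Lagrange weights for which $g(0)=\sum_\tau\omega_\tau g(\tau)$ whenever $\deg g\le tD$. Define $X^0\in\R^{N\times d}$ by
\[
X^0_{a,(\tau,v)}=\omega_\tau\,(k_0!)^{-D}\prod_{c\in I_a}v_c .
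\]
Interpolating $\prod_{c\in I_a}f_c(\tau)$ shows that
\begin{equation}\label{eq:reconstruct}
\sum_{\tau=1}^{k_0}X^0_{(\tau,f(\tau))}=x\qquad\text{for every good }f .
\end{equation}
Since $T^D\le C\sqrt{qN}$, the entries of $X^0$ are at most $q\sqrt N$ in absolute value.

Finally, let $A\in\R^{N\times d}$ have unit columns with $|\ip{A_i}{A_j}|\le1/q$ for $i\ne j$. Random unit vectors have this property with high probability, because $\log d=o(N/q^2)$. These extra rows will prevent the estimator from replacing a heavily penalized column by others. Set
\[
\Xb=\begin{bmatrix}X^0\\ \sqrt N A\end{bmatrix}.
\]
This matrix has $2N\le n$ rows and column norms at most $\Gamma=2qN$. Note that $M/\Gamma\ge1/2\ge2k_0b$.

\subsubsection{A feasible point that fits the noise}

\begin{lemma}\label{lem:fit}
With probability $1-o(1)$ over $\xi$, there is a level-$t$ pseudo-expectation $\pE_\xi$ such that
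\[
\|\pE_\xi[X^0\theta]-b\gamma\xi\|_2\le1,\qquad \pE_\xi\|\Xb\theta\|_2^2\le Cb^2N,\qquad\|\pE_\xi\theta\|_1\le k_0b,
\]
and $\pE_\xi[\rho(\theta)]\le k_0\max_j\rho_j(b)$ for every coordinate-separable penalty.
\end{lemma}

\begin{proof}
Put $s_\tau=f(\tau)$ if $(\tau,f(\tau))$ indexes a column, and $s_\tau=\bot$ otherwise. Then $s=(s_1,\dots,s_{k_0})$ takes values in a finite product set $\Omega$. Define
\[
\theta(s)=b\sum_{\tau:\,s_\tau\ne\bot}e_{(\tau,s_\tau)} .
\]
Let $\mathcal W_t$ be the span of the functions on $\Omega$ that depend on at most $t$ of the $s_\tau$. Let the entries of $\psi(s)\in\R^S$ form a basis of $\mathcal W_t$, so that $\log S\le Cq\log q$.

Write $s^U$ for $s$ with all entries outside $U$ replaced by $\bot$. By inclusion--exclusion,
\begin{equation}\label{eq:mobius}
\psi(s)=\sum_{|V|\le t}\ \sum_{U\subseteq V}(-1)^{|V|-|U|}\psi(s^U).
\end{equation}
Indeed, the sum over all $V\subseteq[k_0]$ equals $\psi(s)$, and for functions in $\mathcal W_t$ the inner sum vanishes when $|V|>t$.

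Take $Z=\psi(s)\psi(s)^T$ and $Z_0=\E[\psi(s^{\mathbf U})\psi(s^{\mathbf U})^T]$, where $\mathbf U$ is independent of $f$ and uniform among the subsets of $[k_0]$ of size at most $t$. For each fixed such subset $U$, condition on the shares in $U$. By \eqref{eq:privacy} and \eqref{eq:bonami},
\[
\E\big[(v(x)^T\psi(s^U))^2\big]\le4\cdot9^J\sum_\alpha\E\big[(v_\alpha^T\psi(s^U))^2\big].
\]
The sum \eqref{eq:mobius} has a bounded number of terms, so \eqref{eq:frame} holds with $K\le C$.

Apply Proposition~\ref{prop:pos} with $p=q^2$ and $r=1/q$. By Markov's inequality, $\delta=\delta(\xi)\le q^{1-J}$ with probability $1-o(1)$. For such a $\xi$ and any function $g$ on $\Omega$, put
\[
\pE_\xi[g]=\frac{\E[\Lambda(\xi,x)g(s)]+\delta\,\E[g(s^{\mathbf U})]}{1+\delta},
\qquad\text{where}\quad\Lambda(\xi,x)=\sum_{|\alpha|\le2J}\gamma^{|\alpha|}\xi^\alpha x^\alpha .
\]
By \eqref{eq:expand}, we have $\E[\Lambda]=1$ and $\E[\Lambda x]=\gamma\xi$. Thus $\pE_\xi[1]=1$, and \eqref{eq:calib} says that $\pE_\xi[g^2]\ge0$ for all $g\in\mathcal W_t$.

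We regard $\pE_\xi$ as acting on functions of $\theta=\theta(s)$. Functions in $\mathcal J_t$ then become functions in $\mathcal W_t$. The slack in each of the $\ell_0$ and $\ell_1$ constraints is a nonnegative combination of $1$ and the indicators $\mathbf 1\{s_\tau=\bot\}$. Its product with the square of a function in $\mathcal W_{t-1}$ is therefore a sum of squares from $\mathcal W_t$. Hence $\pE_\xi$ is a level-$t$ pseudo-expectation.

When $f$ is good, \eqref{eq:reconstruct} gives $X^0\theta(s)=bx$. On all of $\Omega$ we have $\|X^0\theta(s)\|_2\le qN$, and $|\Lambda|$ is bounded by a fixed power of $q$. The event that $f$ is not good thus contributes $o(1)$ to the first two moments of $X^0\theta$. The terms involving $\delta$ also contribute $o(1)$, since $\delta q^2N^2\le1/q$. This proves the first bound, and shows that $\pE_\xi\|X^0\theta\|_2^2\le b^2N+o(1)$.

On functions of a single $s_\tau$, the functional $\pE_\xi$ is a true expectation. This gives the bounds on $\|\pE_\xi\theta\|_1$ and $\pE_\xi[\rho]$. Finally, $A\theta(s)$ is a sum of $k_0$ vectors, each depending on one $s_\tau$ and having norm at most $b$. The Cauchy--Schwarz inequality on $\mathcal W_1$ gives $\pE_\xi\|A\theta\|_2^2\le k_0^2b^2$, which completes the second bound.
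\end{proof}

\subsubsection{Completing the proof}

Given the penalty, let $j^*$ maximize $\rho_j(b)$, and put $\rho^*=\rho_{j^*}(b)$. Choose a good $f$ that has $j^*$ among its columns, and set
\[
\theta^*=2b\sum_{\tau=1}^{k_0}e_{(\tau,f(\tau))}.
\]
This vector satisfies the sparsity and radius constraints. By \eqref{eq:reconstruct}, $\|\Xb\theta^*\|_2^2\le Cb^2N$.

Split the noise as $w=(w',w'')$ according to the two blocks of $\Xb$. With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:fit} holds for $\xi=\sign(w')$, and
\[
\|w'\|_1\ge\tfrac34N,\qquad\|w\|_2\le2\sqrt N,\qquad\|A^Tw''\|_\infty\le q,\qquad\ip{w}{\Xb\theta^*}\le b^2N .
\]
This event involves neither $\lambda$ nor $\mathcal P$, and we work on it from now on.

Up to an additive constant and a rescaling of $\lambda$, the relaxed objective is
\[
\Phi(\pE)=\pE\|\Xb\theta\|_2^2+\lambda\pE[\rho]-2\ip{y}{\Xb\,\pE\theta}.
\]
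The point mass at zero has $\Phi=0$. Lemma~\ref{lem:fit} gives
\[
\ip{y}{\Xb\,\pE_\xi\theta}\ge\tfrac34b\gamma N-2\sqrt N-k_0bq\sqrt N-Cb^2N=(\tfrac34-o(1))\,b\gamma N,
\]
and so $\Phi(\pE_\xi)\le k_0\lambda\rho^*-b\gamma N$.

Now let $\pE\in\mathcal P$ be optimal to within $1$, and put $\thetahat=\pE\theta$. Suppose for a contradiction that
\begin{equation}\label{eq:success}
\|\Xb(\thetahat-\theta^*)\|_2\le b^2\sqrt N .
\end{equation}
Then $\ip{y}{\Xb\thetahat}\le\|\Xb\theta^*\|_2^2+\ip{w}{\Xb\theta^*}+\|y\|_2\,b^2\sqrt N\le Cb^2N$. Comparing $\pE$ with the two feasible points above, and using conditions (a) and (b), we obtain
\begin{equation}\label{eq:dichotomy}
0\le N\,\pE\|A\theta\|_2^2+\lambda\pE[\rho]\le Cb^2N+\min\{0,\ k_0\lambda\rho^*-b\gamma N\}.
\end{equation}

\paragraph{Case 1:} Suppose that $k_0\lambda\rho^*\le b\gamma N/2$. Since $\gamma=qb$, the right-hand side of \eqref{eq:dichotomy} is negative, which is impossible.

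\paragraph{Case 2:} Suppose that $k_0\lambda\rho^*>b\gamma N/2$. Condition (c) gives $\pE\|A\theta\|_2^2\ge(1-k/q)\,\pE\|\theta\|_2^2$. Therefore \eqref{eq:dichotomy} implies that
\begin{equation}\label{eq:budget}
N\,\pE\|\theta\|_2^2+\lambda\pE[\rho]\le Cb^2N,
\end{equation}
and the second part of (c) gives $\|\thetahat\|_1\le Cb$. Taking the inner product of $A(\thetahat-\theta^*)$ with $A_{j^*}$ and using \eqref{eq:success}, we find that
\[
|\thetahat_{j^*}-2b|\le b^2+\|\thetahat-\theta^*\|_1/q\le b/2 .
\]
On the other hand, every $u\in\R$ satisfies
\[
Nu^2+\lambda\rho_{j^*}(u)\ge2\sqrt{N\lambda\rho^*}\,(u-b).
\]
This is trivial for $u\le b$, and for $u>b$ it follows from $\rho_{j^*}(u)\ge\rho^*$. By condition (b) and \eqref{eq:budget},
\[
Cb^2N\ge b\sqrt{N\lambda\rho^*}\ge b^2N\sqrt{q/(2k_0)},
\]
which fails for large $q$.

\medskip
Hence \eqref{eq:success} is false for every $\lambda$, and
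\[
\|\Xb(\thetahat-\theta^*)\|_2^2>b^4N=q^{h-16}\ge M^{1-\varepsilon}.
\]
This proves Theorem~\ref{thm:lasserre}.

\subsection{Proof of Theorem~\ref{thm:sdp}}

A general program need not respect the coordinates of $\theta$, so the signals must now outnumber any polynomial in $d$. Set
\[
\eta=\varepsilon/14,\qquad\ell=\lfloor\log M\rfloor,\qquad N=\lfloor e^{(1-3\eta)\ell}\rfloor,\qquad J=\lfloor\tfrac\eta8\log\ell\rfloor .
\]
In this subsection, constants depend only on $\varepsilon$, and $M$ is large.

\begin{lemma}\label{lem:design}
There are a matrix $\Xb$ with $N$ rows, at most $M^C$ columns and column norms at most $2\sqrt N$, and a random vector $\vartheta$ with finitely many values, such that:
\begin{itemize}
\item[(i)] $\|\vartheta\|_0\le2^\ell$ and $\|\vartheta\|_1\le\sqrt M$;
\item[(ii)] $\|\Xb\vartheta\|_2\le2\sqrt N$ and $\|\Xb\vartheta\|_1\ge N/2$;
\item[(iii)] the vector $x=\sign(\Xb\vartheta)\in\{\pm1\}^N$ satisfies $\sum_{|\alpha|\le4J}(\E x^\alpha)^2\le16$.
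\end{itemize}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:design}.

Append zero columns to reach dimension $d$. Put $\gamma=M^{-2\eta}$, $a=M^{-5\eta}$, $\theta^*=a\vartheta$ and $\mu^*=\Xb\theta^*$. By (i), $\theta^*$ satisfies the sparsity and radius constraints. Say that the estimator \emph{succeeds} if $\widehat\mu=\Xb\thetahat$ satisfies $\|\widehat\mu-\mu^*\|_2\le a\sqrt N/4$. Since $a^2N/16\ge M^{1-\varepsilon}$, it is enough to show that an estimator of size $S\le M^{\eta J/4}$ succeeds with probability at most $2M^{-\eta J/2}$.

Write $\mu(Z)=\Xb\theta(Z)$. After rescaling $c$, the program \eqref{eq:sdp} maximizes $\val(Z;y)=\ip{y}{\mu(Z)}-c(Z)$. Add the constraint $\|\mu(Z)\|_2\le3a\sqrt N$, which every successful solution satisfies. Also add a $1\times1$ diagonal block $Z_{00}$ constrained to equal $1$, so that $\mu$ and $c$ may be taken to be linear. The new program has size $S'=S+N+2$. Let $V(y)$ be its optimal value. Unless success is impossible, $V$ is finite and $3a\sqrt N$-Lipschitz.

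Define
\[
\kappa=\frac{100a}{\gamma}\sqrt{\frac\pi2},\qquad y_0=\sqrt{1-\kappa^2}\,w,\qquad\bar V(w)=\E_{w'}V(y_0+\kappa w'),
\]
where $w'$ is an independent copy of $w$. Note that $\kappa^2=o(a)$. We show that success forces the inequality
\begin{equation}\label{eq:jump}
V(y_0+100ax)>\bar V(w)+10a^2N,
\end{equation}
and then that this inequality is very unlikely.

\paragraph{Step 1: Success implies \eqref{eq:jump}.} The functions $V(w)$ and $\bar V(w)$ are $3a\sqrt N$-Lipschitz and have the same mean. By Gaussian concentration, outside an event of probability $e^{-ca^2N}$ we have $V(w)\ge\bar V(w)-a^2N$ and $\|w\|_2\le2\sqrt N$.

Evaluating a successful solution at the shifted input gives
\[
V(y_0+100ax)\ge V(y)-1+\ip{100ax-\mu^*-(w-y_0)}{\widehat\mu}.
\]
By (ii) and the Lipschitz property,
\[
V(y)\ge V(w)-6a^2N,\qquad\ip{x}{\widehat\mu}\ge aN/4,\qquad\ip{\mu^*}{\widehat\mu}\le6a^2N .
\]
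Also $|\ip{w-y_0}{\widehat\mu}|\le6\kappa^2aN=o(a^2N)$. The right-hand side is thus at least $V(w)+12a^2N$, which proves \eqref{eq:jump}.

\paragraph{Step 2: Inequality \eqref{eq:jump} is unlikely.} Fix $w$, and let $\mathcal A$ be the event over $\vartheta$ that \eqref{eq:jump} holds. We may assume that $\mathcal A$ is nonempty. By adding a multiple of $Z_{00}$ to $c$, we may also assume that $\bar V(w)=0$. On $\mathcal A$, choose a feasible $Z=Z(\vartheta)$ with $\val(Z;y_0+100ax)\ge10a^2N$. Outside $\mathcal A$, put $Z=0$.

Let $Z_0$ maximize the determinant over the convex hull of the chosen feasible matrices, where the determinant is taken on the sum of their ranges. As in \cite{KW}, first-order optimality gives $\tr(Z_0^{-1}Z)\le S'$ on this subspace, and hence $Z\preceq S'Z_0$. By (iii) and \eqref{eq:bonami}, condition \eqref{eq:frame} holds with $K=4\cdot9^JS'$. Proposition~\ref{prop:pos}, with $p=\log^2M$ and $r=M^{-\eta}/17$, yields
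\[
Y(\xi):=\widetilde Z(\xi)+\delta(\xi)Z_0\succeq0,\qquad\|\delta\|_{L^2}\le4\cdot9^JS'M^{-\eta J}.
\]

The matrix $Y$ is a linear combination of feasible points, with coefficients summing to $Y_{00}\ge0$. For every $u>0$, the matrix $(Y+uZ_0)/(Y_{00}+u)$ is therefore feasible. Letting $u\to0$, we obtain
\begin{equation}\label{eq:compare}
\val(Y;y')\le Y_{00}\,V(y')\qquad\text{for every }y'.
\end{equation}
Take $y'=y_0+\kappa w'$ and $\xi=\sign(w')$, and average over $w'$.

Consider first the left-hand side of \eqref{eq:compare}. The expectation $\E[\xi^\alpha w'_i]$ equals $\sqrt{2/\pi}$ if $\alpha=\{i\}$, and is zero otherwise. By the choice of $\kappa$,
\[
\E\val(\widetilde Z(\xi);y')=\E\val(Z;y_0+100ax)\ge10a^2N\,\Prob[\mathcal A].
\]
Moreover, $\val(Z_0;y')\ge-3a\sqrt N(\|w'\|_2+100a\sqrt N)$, so that $\E[\delta\val(Z_0;y')]\ge-N\|\delta\|_{L^2}$.

For the right-hand side, we have $\E Y_{00}=\Prob[\mathcal A]+\E\delta$ and $Y_{00}\le(N+1)^{2J}+\delta$. Since $V(y')$ has mean zero, Gaussian concentration gives
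\[
\E[Y_{00}V(y')]\le a^2N\,\E Y_{00}+\|Y_{00}\|_{L^2}\big\|(V(y')-a^2N)_+\big\|_{L^2}
\le a^2N\big(\Prob[\mathcal A]+\E\delta\big)+e^{-ca^2N}.
\]
Combining the two sides, we conclude that
\[
\Prob[\mathcal A]\le M\|\delta\|_{L^2}+e^{-ca^2N}\le M^{-\eta J/2}.
\]
This holds for every $w$. Together with Step 1, it proves Theorem~\ref{thm:sdp}.

\section{Discussion}\label{sec:discussion}

We have shown that a fixed level of the Lasserre or Sherali--Adams hierarchy does not improve the worst-case exponent of the Lasso. When the sparsity grows polynomially, neither does any other semidefinite estimator of polynomial size.

The two theorems have different limitations. Theorem~\ref{thm:lasserre} has constant sparsity, but its dimension is exponential in a small power of $M$, and it concerns only relaxations built from the given coordinates. Theorem~\ref{thm:sdp} has polynomial dimension and allows arbitrary programs, but its lower bound is only about $\sigma^2k^{1.44}/n$. We do not know whether it holds with $k=M^{o(1)}$. By the proof above, it would be enough to improve the sparsity in Lemma~\ref{lem:design}. Both theorems lose a factor of $M^\varepsilon$ relative to the bound for separable penalties in \cite{ZWJ15}.

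Our results concern the solution of a program in which $y$ enters only through the least-squares cost. They do not cover constraints that depend on $y$, or procedures that round the solution and then refit. They are therefore not lower bounds for all polynomial-time estimators.

\appendix

\section{Proof of Proposition~\ref{prop:pos}}\label{app:pos}

For a symmetric matrix $H$, let $H_-\succeq0$ denote its negative part, and let $\|H\|_p$ be its Schatten norm. The following inequality is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
There is a universal constant $c_0>0$ such that, for $p\ge3$, $0<r\le1$, $0\le\gamma\le c_0r/\sqrt p$, and symmetric matrices $P$ and $Q$,
\[
\frac12\|(P+\gamma Q)_-\|_p^p+\frac12\|(P-\gamma Q)_-\|_p^p\le\left\|\begin{bmatrix}P&rQ\\ rQ&r^2P\end{bmatrix}_-\right\|_p^p .
\]
\end{lemma}

For a function $F=\sum_\alpha F_\alpha\xi^\alpha$ with symmetric matrix coefficients, define the block matrix
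\[
\mathbf H(F)=\big(r^{|\alpha|+|\beta|}F_{\alpha\triangle\beta}\big)_{\alpha,\beta\subseteq[N]} .
\]
Write $F=F'+\xi_NF''$, where $F'$ and $F''$ are functions of $N-1$ variables. Then $\mathbf H(F)$ has the form in Lemma~\ref{lem:two}, with $P=\mathbf H(F')$ and $Q=\mathbf H(F'')$. Induction on $N$ gives
\begin{equation}\label{eq:tensor}
\E\Big\|\Big(\sum_\alpha\gamma^{|\alpha|}F_\alpha\xi^\alpha\Big)_-\Big\|_p^p\le\|\mathbf H(F)_-\|_p^p .
\end{equation}

Applying \eqref{eq:frame} to constant $v$ shows that $\ker Z_0\subseteq\ker Z$ almost surely. We may therefore restrict to the range of $Z_0$, and change basis so that $Z_0=I$. Set $F_\alpha=\E[x^\alpha Z]$ for $|\alpha|\le2J$, and $F_\alpha=0$ otherwise. Let $\delta(\xi)$ be the operator norm of $\widetilde Z(\xi)_-$. By \eqref{eq:tensor}, it suffices to prove that $\|\mathbf H(F)_-\|_p\le K(17r)^J$.

We first show that the block $B_{ij}=(F_{\alpha\triangle\beta})_{|\alpha|=i,|\beta|=j}$ has operator norm at most $K3^{i+j}$. In the sum $\sum_{\alpha,\beta}u_\alpha^TF_{\alpha\triangle\beta}v_\beta$, group the terms according to $\nu=\alpha\cap\beta$. Only sets $\nu$ with $m:=i+j-2|\nu|\le2J$ contribute. Let $W$ be a uniformly random subset of $[N]$, independent of $(x,Z)$, and put
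\[
u^{\nu,W}(x)=\sum_{\alpha\supseteq\nu,\ \alpha\setminus\nu\subseteq W}u_\alpha x^{\alpha\setminus\nu},\qquad
v^{\nu,W}(x)=\sum_{\beta\supseteq\nu,\ \beta\setminus\nu\subseteq W^c}v_\beta x^{\beta\setminus\nu}.
\]
A pair $\alpha,\beta\supseteq\nu$ appears in these sums with probability $2^{-m}$ if $\alpha\cap\beta=\nu$, and never appears otherwise. The contribution of $\nu$ is thus $2^m\,\E[u^{\nu,W}(x)^TZv^{\nu,W}(x)]$. By the Cauchy--Schwarz inequality and \eqref{eq:frame}, its absolute value is at most
\[
2^{i+j}K\Big(\sum_{\alpha\supseteq\nu}\|u_\alpha\|_2^2\Big)^{1/2}\Big(\sum_{\beta\supseteq\nu}\|v_\beta\|_2^2\Big)^{1/2}.
\]
Each $\alpha$ has $2^i$ subsets and each $\beta$ has $2^j$. Summing over $\nu$ therefore gives $\|B_{ij}\|_{\rm op}\le K2^{3(i+j)/2}\le K3^{i+j}$.

The rank of $B_{ij}$ is at most $SN^{i+j}$, so the choice of $p$ gives $\|B_{ij}\|_p\le eK(3e)^{i+j}$. The principal submatrix of $\mathbf H(F)$ indexed by $|\alpha|,|\beta|\le J$ is positive semidefinite, since its blocks are $r^{|\alpha|+|\beta|}\E[x^\alpha x^\beta Z]$. By Weyl's monotonicity principle, $\|\mathbf H(F)_-\|_p$ is at most the Schatten norm of the remaining part of $\mathbf H(F)$. Hence
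\[
\|\mathbf H(F)_-\|_p\le eK\sum_{m>J}(m+1)(3er)^m\le eK\sum_{m>J}(17r)^m\le K(17r)^J,
\]
where the last step uses $r\le1/100$.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

We interpolate between the two sides using a supersolution of the heat equation. Let $f(\lambda)=\max\{-\lambda,0\}^p$, which is convex and twice continuously differentiable. For $|m|\le1/2$ and $0\le s\le1$, put $c=\sqrt{1-m^2}$ and
\[
H=\begin{bmatrix}P+mQ&scQ\\ scQ&s^2(P-mQ)\end{bmatrix},\qquad U(m,s)=\tr f(H).
\]
The right-hand side of the lemma is $U(0,r)$, and $U(m,0)=\|(P+mQ)_-\|_p^p$. We claim that for $s>0$ and a universal constant $C_0\ge1$,
\begin{equation}\label{eq:pde}
U_s\ge0\qquad\text{and}\qquad U_{mm}\le\frac{C_0p}{s}\,U_s ,
\end{equation}
where subscripts denote partial derivatives.

Put $\kappa=m/c$ and $D=cH_m$, and define
\[
\Pi=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad
G=\begin{bmatrix}0&0\\ sI&-\kappa I\end{bmatrix},\qquad
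E=\begin{bmatrix}0&0\\(s^{-1}-s)I&0\end{bmatrix}.
\]
Direct multiplication, using $1+\kappa^2=c^{-2}$, verifies that
\begin{equation}\label{eq:identities}
sH_s=\Pi H+H\Pi,\qquad D=H(G+E)-GH,\qquad c^2H_{mm}=-GD-DG^T .
\end{equation}
Since $|\kappa|\le1$, we also have $EE^T+GG^T\preceq3s^{-2}\Pi$.

Express all matrices in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$, and put $x_i=\max\{-\lambda_i,0\}$. The first identity in \eqref{eq:identities} gives
\begin{equation}\label{eq:Us}
sU_s=2p\sum_ix_i^p\,\Pi_{ii}\ge0 .
\end{equation}
Let $\omega_{ij}=(f'(\lambda_j)-f'(\lambda_i))/(\lambda_j-\lambda_i)$, interpreted as $f''(\lambda_i)$ when the eigenvalues coincide. The standard formula for the second derivative of a trace function \cite[Chapter V]{Bhatia} reads
\[
c^2U_{mm}=\tr\big(f'(H)\,c^2H_{mm}\big)+\sum_{i,j}\omega_{ij}D_{ij}^2 .
\]
The numbers $\omega_{ij}$ are symmetric and nonnegative, and they vanish when both eigenvalues are nonnegative. Using the third identity in \eqref{eq:identities}, we get
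\[
c^2U_{mm}\le\sum_{i:\lambda_i<0}\sum_jT_{ij},\qquad
T_{ij}=2px_i^{p-1}G_{ij}D_{ij}+2\cdot\mathbf 1\{\lambda_j\ge\lambda_i\}\,\omega_{ij}D_{ij}^2 .
\]
Fix $i$ with $\lambda_i<0$, and put $\Delta=\lambda_j-\lambda_i$. The second identity gives $D_{ij}=-(x_iE_{ij}+\Delta G_{ij})$.

\paragraph{Case 1:} If $\Delta\ge0$, then $0\le\omega_{ij}\Delta\le px_i^{p-1}$ and $\omega_{ij}\le p^2x_i^{p-2}$. Expanding,
\begin{align*}
T_{ij}&=2\omega_{ij}x_i^2E_{ij}^2+(4\omega_{ij}\Delta x_i-2px_i^p)E_{ij}G_{ij}+2\Delta(\omega_{ij}\Delta-px_i^{p-1})G_{ij}^2\\
&\le2p^2x_i^pE_{ij}^2+2px_i^p|E_{ij}G_{ij}| .
\end{align*}

\paragraph{Case 2:} If $\Delta<0$, then $x_j>x_i$. Since $D$ is symmetric, $|D_{ij}|=|D_{ji}|\le x_j(|E_{ji}|+|G_{ji}|)$. As $x_i^{p-1}x_j\le(x_ix_j)^{p/2}$, we obtain
\[
T_{ij}\le px_i^pG_{ij}^2+2px_j^p(E_{ji}^2+G_{ji}^2).
\]

Summing the bounds from the two cases yields
\[
c^2U_{mm}\le Cp^2\sum_ix_i^p(EE^T+GG^T)_{ii}\le3Cp^2s^{-2}\sum_ix_i^p\,\Pi_{ii}.
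\]
Together with \eqref{eq:Us} and $c^2\ge3/4$, this proves \eqref{eq:pde}.

Now let $m_u$ be a Brownian motion started at zero, with variance $u/(C_0p)$ at time $u$. Stop it at the time $\tau$ which is the minimum of $r^2/2$ and its exit time from $(-1/2,1/2)$. By It\^o's formula and \eqref{eq:pde}, the stopped process $U(m_u,\sqrt{r^2-u})$ is a bounded supermartingale. Since $U$ is nondecreasing in $s$, it follows that $U(0,r)\ge\E\,U(m_\tau,0)$.

The variable $m_\tau$ is symmetric. Moreover $|m_\tau|\ge\min\{|m_{r^2/2}|,1/2\}$, where the right-hand side refers to the unstopped motion, so $\E|m_\tau|\ge c_0r/\sqrt p$. The function $m\mapsto\frac12(U(m,0)+U(-m,0))$ is even and convex, and hence nondecreasing for $m\ge0$. Jensen's inequality completes the proof.

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

Choose an integer $B\ge4$ with $(B!)^{1/B}/B\le e^{-(1-\eta)}$, which is possible by Stirling's formula, and put $m=B\ell$. For $u\in\{\pm1\}^m$, let $\phi(u)=m^{-\ell/2}u^{\otimes\ell}$. This is a unit vector in $\R^{m^\ell}$. Let $W$ be an $N\times m^\ell$ matrix with independent standard Gaussian entries. The columns of $\Xb$ are the vectors $W\phi(u)$, and there are $2^m\le M^B$ of them.

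Let $g:[m]\to[\ell]$ be a uniformly random coloring in which each color is used $B$ times. Let $\nu_g$ be the indicator vector of the $\ell!\,B^\ell$ tuples in $[m]^\ell$ whose entries have distinct colors, scaled to have unit norm. The polarization identity gives
\[
\nu_g=\sqrt{\frac{\ell^\ell}{\ell!}}\ \frac1{2^\ell}\sum_{s\in\{\pm1\}^\ell}s_1\cdots s_\ell\ \phi(s\circ g).
\]
Indeed, averaging over $s$ retains exactly those tuples in which every color occurs an odd number of times, and hence once. Let $\vartheta$ be the coefficient vector in this identity, so that $\Xb\vartheta=W\nu_g$. Claim (i) follows from $\ell^\ell/\ell!\le e^\ell\le M$.

Each of the vectors $W\phi(u)$ and $W\nu_g$ is standard Gaussian in $\R^N$, and there are at most $2^m+\ell^m=e^{o(N)}$ of them. By a union bound, the column norm bound and claim (ii) hold for all of them with probability $1-o(1)$ over $W$.

For claim (iii), let $g'$ be an independent copy of $g$. Then $B^\ell\ip{\nu_g}{\nu_{g'}}$ counts the $\ell$-element sets that have distinct colors under both colorings. Call a color class of $g$ \emph{bad} if two of its elements have the same color under $g'$.

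Suppose that there are $j$ bad classes. There are at most $B^j$ ways to choose one element from each. The number of ways to complete the set is then the permanent of a zero-one matrix of order $\ell-j$ with row sums at most $B$. By Br\'egman's inequality \cite{Bregman}, such a permanent is at most $(B!)^{(\ell-j)/B}$. If $j\le\eta\ell$, it follows that
\[
0\le\ip{\nu_g}{\nu_{g'}}\le e^{-(1-\eta)^2\ell}\le1/N .
\]

Given $j\le\ell$ disjoint pairs of elements, the probability that each pair is monochromatic under $g'$ is at most $(B/(m-2\ell))^j\le(2/\ell)^j$. A union bound over the choice of classes and pairs shows that more than $\eta\ell$ classes are bad with probability at most
\[
2^\ell(B^2/\ell)^{\eta\ell}\le e^{-(\eta/2)\ell\log\ell}\le N^{-4J}.
\]
Therefore $N^i\,\E\ip{\nu_g}{\nu_{g'}}^i\le2$ for all $i\le4J$.

Finally, the signs of two standard Gaussian variables with correlation $u\in[0,1]$ have correlation $\frac2\pi\arcsin u\le u$. Since the rows of $W$ are independent,
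\[
\E_W\sum_{|\alpha|\le4J}(\E_gx^\alpha)^2\le\sum_{i\le4J}\frac{N^i}{i!}\,\E\ip{\nu_g}{\nu_{g'}}^i\le2e .
\]
By Markov's inequality, claim (iii) holds with probability greater than $1/2$. Some choice of $W$ thus satisfies all the claims.

\end{document}
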